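# Bounded Evidence and Memory in Dynamical Kernel Attention: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical Kernel Attention (DKA) comes with two guarantees: a head's evidence lies between the exact information and a constant, and its old keys can be evicted at an exponentially small cost. We give simpler proofs of both, at full strength. The evidence bounds are read off the rows of one linear system, whose solution is shown to be positive by subtracting adjacent rows. The eviction bound follows from one identity and one norm estimate. This argument also lowers the eviction constant from $\theta(3+\theta)$ to $2\theta$, where $\theta$ depends only on the head's parameters.

## 1 Introduction

An attention head can be viewed as estimating a hidden present state from noisy records of earlier states. The records are correlated, but attention weighs them one at a time. A guarantee for such a head must therefore compare the information it counts with the information that is really there.

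Racioppo [2026a] makes this comparison for DKA and its predecessor, Robust Filter Attention (RFA) [Racioppo, 2026b], and also bounds the cost of truncating DKA's context. These are Propositions 1 and 2 of that paper, and together they form its theory. The original proof of the first builds the exact information token by token, through a nonlinear filtering recursion. The proof of the second bounds the pieces of a ratio separately, which loses a factor that is large for slowly decaying heads.

We treat all tokens at once. The exact information is then the sum of the entries of the solution to a linear system, and DKA's count is what one gets by keeping only the diagonal of that system. Our contributions are:

**(i)** A proof of all four parts of the evidence and bias result, without the filtering recursion or a concavity argument (Proposition 1).

**(ii)** A shorter proof of the memory window, giving a smaller bound that is asymptotically attained (Proposition 2).

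## 2 Related Work

**Attention and state estimation.** The model and the statements are due to Racioppo [2026a], whose proofs are the only earlier ones we know. Three steps there are already immediate, and we keep them in substance: the geometric sum bounding DKA's information, the bounds on RFA's information, and the bias calculation.

**Gaussian trees and ultrametric matrices.** Our rescaling of the tokens is the classical time change from an Ornstein–Uhlenbeck process to Brownian motion [Doob, 1942]. It produces the covariance of Brownian motion on a tree. For such models, Ané [2008, Proposition 2] bounds the information about the root through the edges leaving it, which implies the upper bound in part (i) below. Ané, Ho and Roch [2014] express the variance of the root estimate as an effective resistance. The positivity we use is a special case of the theorem that a strictly ultrametric matrix has a strictly diagonally dominant inverse [Martínez et al., 1994; Nabben and Varga, 1994]. Our case takes one subtraction, so none of these results is assumed.

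**Cache eviction.** Removing terms from a weighted average changes it by their weighted deviation from the remaining average. This identity is standard; Yang and Li [2026] state it for softmax attention. DKA averages rescaled values, whose norms can grow exponentially with lag. We control them by noting that every evicted key is older than every retained one.

## 3 Method

### 3.1 Model

One isotropic mode of the latent process, sampled at integer times, is a stationary centered Gaussian sequence
$$
x_t=\Phi x_{t-1}+F_t,\qquad |\Phi|=e^{-\mu},\quad \mu>0,
$$
with variance $v>0$ and with $F_t$ independent of the past. Token $t$ observes $x_t+\varepsilon_t$. The noises $\varepsilon_t\sim\mathcal N(0,\eta^2)$, $\eta^2>0$, are independent of each other and of the states. All variables are real, or all are circular complex, and $\operatorname{Cov}(U,W)=\mathbb E[UW^*]$. We write
$$
q:=e^{-2\mu},\qquad \ell:=\frac1{1-q},\qquad s:=v(1-q),\qquad \Sigma_k:=v(1-q^k)+\eta^2 .
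$$
In Racioppo [2026a], $q$, $v$ and $\Sigma_k$ are called $\bar\mu$, $v_\infty$ and $\boldsymbol\Sigma_n(k)$.

Fix a position $i$, and index the $N$ latest tokens by their lag $k=0,\dots,N-1$. Transported to position $i$, they are
$$
\hat x_k:=\Phi^k(x_{i-k}+\varepsilon_{i-k}).
$$

### 3.2 Likelihood

For $k\le l$, the dynamics give $\operatorname{Cov}(x_{i-k},x_{i-l})=\Phi^{l-k}v$. Hence
$$
\operatorname{Cov}(\hat x_k,\hat x_l)=q^l(v+\eta^2\delta_{kl}),\qquad \operatorname{Cov}(x_i,\hat x_l)=q^lv .
$$
Put $y_k:=q^{-k}\hat x_k$. Then $\operatorname{Cov}(x_i,y_k)=v$, so the Gaussian errors $y_k-x_i$ are independent of $x_i$, and
$$
\boldsymbol y\mid x_i\sim\mathcal N(x_i\boldsymbol 1,\boldsymbol C),\qquad
C_{kl}=q^{-\min(k,l)}(v+\eta^2\delta_{kl})-v . \tag{1}
$$
The entries of $\boldsymbol C$ are nonnegative. The matrix is positive definite because each error contains its own independent observation noise.

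### 3.3 Attention Update

Let $E_k:=e^{-\mu k}$. Let $\boldsymbol V_k$ be the value vector at lag $k$, rotated into the query's frame. The rotation preserves norms, and $\boldsymbol V_0$ is the current value. A DKA head outputs
$$
\boldsymbol\Delta=\frac{\sum_k a_kE_k\boldsymbol V_k-S\boldsymbol V_0}{c+S},\qquad S:=\sum_k a_kE_k^2, \tag{2}
$$
where $c=\gamma^{-2}>0$ is the weight of the null slot. Each $a_k$ is a content weight in $[0,1]$ divided by $\Sigma_k$, so $0\le a_k\le1/\Sigma_k$.

### 3.4 Evidence, Bias, and Memory

**Proposition 1 (Evidence and bias; informal).** *Under the model, with all content weights equal to one, DKA counts at least the exact information and at most $\ell/\eta^2$, and its estimate is unbiased. RFA's count is linear in $N$, and its estimate is shrunk by a factor of order $\ell/N$ (Appendix A).*

The main step is to show that the solution of $\boldsymbol C\boldsymbol u=\boldsymbol 1$ is positive. Each row then gives $u_k\le1/C_{kk}$. The left sides sum to the exact information, and the right sides sum to DKA's count.

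**Proposition 2 (Memory window).** *Let all values have norm at most $B$, and put $\theta:=1/\big(c\eta^2(1-e^{-\mu})\big)$. Whatever the query, context length and content weights, keeping only the lags below $T$ moves the update by at most $2B\theta e^{-\mu T}$ (Appendix B).*

An error of at most $\varepsilon B$ is thus guaranteed once $T\ge\mu^{-1}\log(2\theta/\varepsilon)$.

## 4 Comparison with the Original Proofs

**Evidence.** The original argument first converts information to posterior variance and back, to obtain a recursion for the exact information through the map $\varphi(z)=qz/(1+sz)$. It then verifies that $\varphi$ also propagates the information of a single token. Concavity of $\varphi$ gives a recursive inequality for DKA's count, and monotonicity and induction compare the two recursions. Here these steps are replaced by the covariance in Eq. 1 and the row difference in Eq. 3. The only inductive step left is to carry a sign along Eq. 3.

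**Memory.** The original argument bounds the change in the numerator, the change in the normalizer, and the truncated update. The last of these brings in a series over all lags, which is the source of the term $\theta^2$. Here a single vector is bounded, and that series is not needed.

## 5 Conclusion

DKA overcounts evidence because it drops nonnegative entries from a linear system with a positive solution. Its eviction error is small because the decay of an evicted key offsets the rescaling of every retained key.

As in the original, Proposition 1 concerns one Gaussian mode with unit content weights, and Proposition 2 concerns the output of one head. Neither controls the final loss of a trained network.

## Appendix Contents

**Appendix A: Counting Evidence.** *The four parts of Proposition 1 and their proofs.*

**Appendix B: Memory Window.** *The full form of Proposition 2, its proof, and a matching example.*

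## A Counting Evidence

**Information.** A Gaussian measurement $\boldsymbol hx+\boldsymbol n$ with noise covariance $\boldsymbol R$ has information $\boldsymbol h^\dagger\boldsymbol R^{-1}\boldsymbol h$ about $x$. This is unchanged by rescaling its coordinates. By Eq. 1, the exact information of the $N$ tokens is
$$
J_N=\sum_{k<N}u_k,\qquad\text{where}\quad\boldsymbol C\boldsymbol u=\boldsymbol 1 .
$$
DKA adds up the tokens' individual informations $I_k$, while RFA assigns token $k$ the information $p_k$:
$$
I_k:=\frac1{C_{kk}}=\frac{q^k}{\Sigma_k},\qquad D_N:=\sum_{k<N}I_k,\qquad p_k:=\frac1{q^k\eta^2+(1-q^k)v}.
$$

**Estimates.** The maximum-likelihood estimate under Eq. 1, DKA's estimate and RFA's estimate are, respectively,
$$
\bar x^{\rm ML}=\frac{\sum_k u_ky_k}{J_N},\qquad
\bar x^{\rm DKA}=\frac{\sum_k I_ky_k}{D_N},\qquad
\bar x^{\rm RFA}=\frac{\sum_k p_k\hat x_k}{\sum_k p_k}.
$$
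Below, "between" allows the endpoints in either order.

**Proposition (Formal statement of Proposition 1).** *For every $N\ge1$:*

**(i)** $\eta^{-2}\le J_N\le\eta^{-2}+q/s$.

**(ii)** $J_N\le D_N\le\ell/\eta^2$, *and $J_N=D_N$ if and only if $N\le2$.*

**(iii)** *Each $p_k$ is between $1/\eta^2$ and $1/v$, and $p_k\to1/v$. RFA's total is therefore between $N/\eta^2$ and $N/v$.*

**(iv)** *Given $x_i$, both $\bar x^{\rm ML}$ and $\bar x^{\rm DKA}$ have mean $x_i$. The conditional mean of $\bar x^{\rm RFA}$ is $f_Nx_i$, where $Nf_N\to K:=v\sum_{k\ge0}q^kp_k$ as $N\to\infty$, and $K$ is between $\ell$ and $(v/\eta^2)\ell$.*

**Proof of (i).** Row $0$ of $\boldsymbol C\boldsymbol u=\boldsymbol 1$ reads $u_0=\eta^{-2}$, which settles $N=1$. For $k<N-1$, subtract row $k$ from row $k+1$. The columns $l<k$ cancel, and multiplying by $q^{k+1}$ leaves
$$
q\eta^2u_k=\eta^2u_{k+1}+s\sum_{l>k}u_l . \tag{3}
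$$
Read from $k=N-2$ downward, this makes every $u_k$ a positive multiple of $u_{N-1}$. Since $u_0>0$, all the $u_k$ are positive. In particular $J_N\ge u_0=\eta^{-2}$, and Eq. 3 at $k=0$ gives $q\ge s(J_N-\eta^{-2})$.

**Proof of (ii).** Every term in row $k$ is nonnegative, so
$$
1=\sum_lC_{kl}u_l\ge C_{kk}u_k .
$$
Thus $u_k\le I_k\le q^k/\eta^2$, and summing over $k$ gives both bounds. Equality $J_N=D_N$ holds exactly when $\boldsymbol C$ is diagonal, which by Eq. 1 means $N\le2$.

**Proof of (iii).** The number $1/p_k$ is a convex combination of $\eta^2$ and $v$, with weight $q^k\to0$ on $\eta^2$.

**Proof of (iv).** The first two estimates are averages of the $y_k$ with deterministic weights, and $\mathbb E[y_k\mid x_i]=x_i$. For RFA, $\mathbb E[\hat x_k\mid x_i]=q^kx_i$, so by (iii),
$$
Nf_N=\frac{\sum_{k<N}q^kp_k}{N^{-1}\sum_{k<N}p_k}\longrightarrow\sum_{k\ge0}q^k\,vp_k=K .
$$
Each $vp_k$ is between $1$ and $v/\eta^2$, and $\sum_{k\ge0}q^k=\ell$, which gives the bounds on $K$. $\square$

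## B Memory Window

**Setting.** No distribution on the data is assumed here. In Eq. 2, take any finite context, any vectors with $\|\boldsymbol V_k\|\le B$, and any weights $0\le a_k\le1/\Sigma_k$. Fix an integer $T\ge1$. A prime marks a quantity computed from the lags below $T$ only.

**Proposition (Proposition 2, full form).**
$$
\|\boldsymbol\Delta-\boldsymbol\Delta'\|\le B\,\beta(T),\qquad
\beta(T):=\frac1c\sum_{k\ge T}\frac{E_k+E_k^2}{\Sigma_k}\le2\theta e^{-\mu T}.
$$

**Proof.** Consider the updated value
$$
\boldsymbol m:=\boldsymbol V_0+\boldsymbol\Delta=\frac{c\boldsymbol V_0+\sum_la_lE_l\boldsymbol V_l}{c+S}.
$$
We have $(c+S)\boldsymbol m-(c+S')\boldsymbol m'=\sum_{k\ge T}a_kE_k\boldsymbol V_k$. Subtracting $(S-S')\boldsymbol m'$ from both sides gives
$$
(c+S)(\boldsymbol\Delta-\boldsymbol\Delta')=\sum_{k\ge T}a_kE_k(\boldsymbol V_k-E_k\boldsymbol m'). \tag{4}
$$
If $l<T\le k$, then $E_kE_l\le E_l^2$. So for every evicted lag $k$,
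$$
\|\boldsymbol V_k-E_k\boldsymbol m'\|
\le B+B\,\frac{cE_k+S'}{c+S'}
\le B\Big(1+E_k+\frac Sc\Big)
\le B(1+E_k)\frac{c+S}c .
$$
Substitute this in Eq. 4, cancel $c+S$, and use $a_k\le1/\Sigma_k$ to obtain the bound $B\beta(T)$. Finally, $\Sigma_k\ge\eta^2$ gives
$$
\frac1c\sum_{k\ge T}\frac{E_k}{\Sigma_k}\le\theta e^{-\mu T}, \tag{5}
$$
and $E_k^2\le E_k$ completes the proof. $\square$

**Recovery of the original bound.** Racioppo [2026a] bounds the error by $B\,B_h(T)$, where
$$
B_h(T):=\frac1c\sum_{k\ge T}\frac{E_k+(2+K_h)E_k^2}{\Sigma_k},\qquad K_h:=\frac1c\sum_{k\ge0}\frac{E_k}{\Sigma_k},
$$
and shows that $B_h(T)\le\theta(3+\theta)e^{-\mu T}$. The first claim follows because $\beta(T)\le B_h(T)$ term by term. For the second, Eq. 5 gives $B_h(T)\le(3+K_h)\theta e^{-\mu T}$, and the same estimate at $T=0$ gives $K_h\le\theta$.

**Scope of the bound.** Over the weights and values allowed above, $\beta(T)$ is asymptotically optimal. Take $\|\boldsymbol V_0\|=B$ and $a_k=0$ for $k<T$. For $k\ge T$, take $a_k=1/\Sigma_k$ and $\boldsymbol V_k=-\boldsymbol V_0$. Then $\boldsymbol\Delta'=\boldsymbol 0$, and as the context grows,
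$$
\|\boldsymbol\Delta\|\longrightarrow\frac{B\beta(T)}{1+c^{-1}\sum_{k\ge T}E_k^2/\Sigma_k}\ge\frac{B\beta(T)}{1+\beta(T)}.
$$
The bound therefore exceeds the true worst case by a factor of at most $1+\beta(T)$, which tends to one as $T\to\infty$.
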